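# Learning Linearly Decodable State Representations in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online reinforcement learning when the agent sees a $d$-dimensional feature vector of its history, from which the state of a Markov decision process (MDP) can be read off by an *unknown* linear map. In all other respects the features are arbitrary, and they may depend on the whole past in an adversarial way. We give a polynomial-time algorithm (LIFT-MS) with regret $\widetilde O(Dd^{3/2}\sqrt{AT})$, where $A$ is the number of actions and $D$ a known bound on the diameter of the MDP. Without such a bound, $D$ is replaced by the square of the diameter. Neither regret nor running time depends on the number of candidate representations. Earlier approaches to this problem either enumerate the candidates or search a nonconvex set of value functions, which takes time exponential in $d$.

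## 1 Introduction

Regret bounds in reinforcement learning usually presuppose that the agent knows what the state is. In practice it has a vector of features computed from its past observations, for instance by a pretrained network. A common test of such features is whether the quantities of interest can be recovered from them by a linear map [1]. That test needs labelled states, which a learning agent does not have. It also says nothing about the remaining directions of the feature space, which may carry information that is irrelevant and far from Markovian. We ask whether the mere *existence* of a linear decoder for a Markov state is enough to learn efficiently.

This is an instance of feature reinforcement learning [2]. There the agent holds a set $\Phi$ of maps from histories to states, one of which induces an MDP. Maillard et al. [3] obtained regret of order $T^{2/3}$ for finite $\Phi$, and Nguyen et al. [4] did so for countable $\Phi$. After an attempt in [5], order $\sqrt T$ was established by Ortner et al. [6]. Their UCB-MS algorithm has regret $\widetilde O(D\sqrt{S_{\max}S_\Sigma AT})$, where $S_{\max}$ and $S_\Sigma$ are the largest and the total number of states of the models. They point out that structured sets, such as all aggregations of one model, have an *effective* size far below $S_\Sigma$, and they suggest parametric sets as the next step. UCB-MS, however, plans in every model in each episode. It therefore takes exponential time on just those sets for which the effective size matters most.

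Results on linear function approximation do not remove this obstacle. If a Markov state is linearly decodable, the optimal value functions $Q^*$ and $V^*$ are linear. In MDPs this is statistically sufficient [7, 8], but the known algorithms solve nonconvex problems. Kane et al. [9] showed that, unless NP = RP, linearity of $Q^*$ and $V^*$ alone admits no polynomial-time learner. Efficient algorithms exist for linear MDPs [10], where Hong and Tewari [11] achieve average-reward regret $\widetilde O(\lambda d^{3/2}\sqrt T)$ for bias span $\lambda$. They also exist for sparse linear MDPs [12], and for linear Bellman completeness with few actions [13]. These assumptions constrain the dynamics of *every* feature direction, so a single ill-behaved irrelevant coordinate violates them. Methods that filter out exogenous noise [14, 15] require the noise to be independent of the actions and the hidden dynamics to be nearly deterministic.

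In this paper we show that linear decodability suffices. LIFT-MS runs in polynomial time on a single trajectory and has regret $\widetilde O(Dd^{3/2}\sqrt{AT})$. It needs no oracle and makes no assumption on mixing, coverage or the irrelevant features. To our knowledge, no polynomial-time algorithm with regret $\mathrm{poly}(d,A,D)\,T^{c}$ was known in this setting for any $c<1$.

LIFT-MS never selects a representation, and never computes a value function that satisfies the optimality equation. It exploits that the *level sets* of $Q^*$ have linear indicator functions. Multiplying such an indicator by the unknown value parameters gives a matrix on which all the constraints we need are linear, so that cutting planes apply. Lifting by products with Boolean variables goes back to [16, 17]. Testing promised against collected rewards is taken from [5, 6]. Propagating optimistic constraints appears in [18] for deterministic systems. Switching between value candidates along a trajectory is used by Liu et al. [19] for tabular games, with exponentially many candidates.

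**Overview.** Section 2 defines the problem and Section 3 collects two standard tools. Section 4 presents LIFT-MS and analyzes a deterministic version with $d^{9/4}$ in place of $d^{3/2}$. Section 5 dispenses with knowledge of the diameter. Section 6 improves the exponent to $3/2$, treats approximate models, and shows that decodability cannot be weakened to linear separability.

## 2 Setting

At step $t$ the learner knows the history $h_t=(o_1,a_1,r_1,\dots,o_t)$ and picks one of $A$ actions. It then receives a reward $r_t\in[0,1]$ and an observation $o_{t+1}$, whose joint law may depend arbitrarily on $(h_t,a_t)$. Statements about all histories refer to those that can occur in the environment.

### 2.1 Models and MDPs

A *model* $\phi$ maps histories to a finite set $\mathcal S_\phi$. We call it *$\varepsilon$-Markov* if there is a communicating MDP on $\mathcal S_\phi$, with mean rewards $r(s,a)$ and transitions $p(\cdot|s,a)$, such that given any $h_t$ and $a_t$:

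- the mean of $r_t$ is within $\varepsilon$ of $r(\phi(h_t),a_t)$;
- the law of $\phi(h_{t+1})$ is within total variation distance $\varepsilon$ of $p(\cdot|\phi(h_t),a_t)$.

The Markov models of [6] have $\varepsilon=0$. The optimal average reward $\rho^*$ of the MDP satisfies

$$\rho^*+b(s)=\max_a\Big\{r(s,a)+\sum_{s'}p(s'|s,a)\,b(s')\Big\}\tag{1}$$

for a bias function $b:\mathcal S_\phi\to[0,\lambda]$, whose span $\lambda$ is at most the diameter $D$ [20, 21].

### 2.2 Decodable models

The learner observes features $\psi_t=\psi(h_t)\in\mathbb R^d$ with $\|\psi_t\|\le1$. Norms are Euclidean for vectors and Frobenius for matrices, and $\|x\|_\Lambda^2=x^\top\Lambda x$.

**Definition 1.** A model $\phi$ is *$(B,\varepsilon)$-decodable* if for every $f:\mathcal S_\phi\to[0,1]$ there is $w\in\mathbb R^d$ with $\|w\|\le B$ and $|w^\top\psi(h)-f(\phi(h))|\le\varepsilon$ for all $h$.

For $\varepsilon=0$ this means that the indicator of each state is linear in $\psi$. The norm $B\ge1$ will only enter logarithms. The following examples have $\varepsilon=0$, after scaling $\psi$.

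- *Unknown mixing.* Let $\psi(h)=M\,(e_{\phi(h)},\zeta(h))$, where $e_s$ is the indicator vector of state $s$, $M$ is an unknown invertible matrix, and $\zeta$ is any bounded function of the history.
- *Hierarchical models* [6]. Let $\psi$ be the indicator vector of a model with $d$ states, which need not be Markov. All of its $2^{\Theta(d\log d)}$ aggregations are decodable.
- *Decision trees.* Let $\psi$ list the conjunctions of at most $k$ literals over $m$ binary attributes of the history. Every model computed by a tree of depth $k$ is decodable, and $d\le(2m+1)^k$.
- *Any finite set $\Phi$.* Let $\psi$ be a basis of the span of all state indicators of all models. Then $d\le S_\Sigma$, and $d$ plays the role of an effective size of $\Phi$.

### 2.3 Problem setting

We assume that some unknown model $\phi^\circ$ is $\varepsilon$-Markov and $(B,\varepsilon)$-decodable. The main case is $\varepsilon=0$. The quantities $\rho^*,b,\lambda,D$ refer to the MDP of $\phi^\circ$, and the *regret* is $T\rho^*-\sum_{t=1}^Tr_t$.

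The learner knows $B$, a confidence parameter $\delta\in(0,1)$, and $T$. The usual doubling trick removes the need to know $T$. Running time is counted in operations on real numbers, and $\widetilde O$ hides powers of $\log(dABT/\delta)$.

## 3 Preliminaries

We use the following form of Azuma's inequality.

**Lemma 2** (Theorem 3.5 of [22]). *Let $X_1,\dots,X_m$ be martingale differences in a Euclidean space with $\|X_i\|\le c$. Then $\|\sum_iX_i\|\le c\sqrt{2mL}$ with probability at least $1-2e^{-L}$.*

Fix a dimension $q\ge3$ and radii $R>\omega>0$, and put $\kappa:=1/(32q)$. A *cutting scheme* maintains a convex set $P\subset\mathbb R^q$, a *center* $Z$, and a function $\sigma\ge0$ such that

$$\langle C,W-Z\rangle\le\sigma(C)\qquad\text{for all }W\in P,\ C\in\mathbb R^q.$$

Initially $P$ contains the ball of radius $R$ around $0$. A *cut* in a direction $C\ne0$ replaces $P$ by a superset of

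$$\{W\in P:\ \langle C,W\rangle\ge\langle C,Z\rangle-\kappa\,\sigma(C)\}\tag{2}$$

and updates $Z$ and $\sigma$. The scheme has *capacity* $N$ if after $N$ cuts $P$ contains no ball of radius $\omega$. The shallow-cut ellipsoid method [23] is such a scheme.

**Lemma 3.** *There is a deterministic cutting scheme of capacity $\lfloor8q(q+1)\log(R/\omega)\rfloor+1$ in which a cut or an evaluation of $\sigma$ takes $O(q^2)$ operations.*

*Proof.* Let $P$ be an ellipsoid with center $Z$, initially the ball of radius $R$, and let $\sigma(C)=\max_{W\in P}\langle C,W-Z\rangle$. In suitable affine coordinates, $P$ is the unit ball and (2) lies in $\{W_1\ge-1/(2q)\}$.

Replace $P$ by the ellipsoid with center $(\tau,0,\dots,0)$, where $\tau=1/(2q+2)$, first semi-axis $1-\tau$, and all other semi-axes $\ell$, where $\ell^2=(q^2-1/4)/(q^2-1)$. The function $(x-\tau)^2/(1-\tau)^2+(1-x^2)/\ell^2$ is convex and equals $1$ at $x=-1/(2q)$ and at $x=1$. Hence the new ellipsoid contains (2). The volume is multiplied by $(1-\tau)\ell^{q-1}\le e^{-1/(8(q+1))}$, which gives the capacity. $\square$

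## 4 The LIFT-MS Algorithm

We first assume that a number $H\ge\lambda+2$ is known. If $\bar D\ge D$ is given, one can take $H=\bar D+2$.

The algorithm is a sequence of *trials*. A trial is given a target $\rho\in[0,1]$, a value $H\ge2$ and a length $n\le T$, and tries to collect average reward $\rho$ for $n$ steps. We call it *valid* if $\rho\le\rho^*$ and $H\ge\lambda+2$. Steps are numbered from $1$ within each trial, and we write

$$x_t:=(\psi_t,-\psi_{t+1})\in\mathbb R^{2d},\qquad y_t:=(r_t-\rho)/H.$$

In a valid trial, the rescaled action values and state values are linear in $\psi$, with unknown coefficients $\alpha_a^*$ and $\beta^*$. Instead of estimating these consistently, the trial chooses at each step a number $u_t\in[0,1]$ and a new *witness* $\theta_t=(\alpha_t,\beta_t)\in\mathbb R^{2d}$. The aim is that, up to a small error,

$$\alpha_t^\top\psi_t\ge u_t\qquad\text{and}\qquad\beta_t^\top\psi_{t+1}\le u_{t+1}.$$

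Then $-y_t\le(\theta_t^\top x_t-y_t)+(u_{t+1}-u_t)$. The last term telescopes, and the first is a linear residual that a regression can control.

The difficulty is that $\theta_t$ must be chosen before $\psi_{t+1}$ is seen, and a mistake made at one history must help at other histories. We therefore learn *matrices* that turn a feature vector into a witness.

**Parameters.** The matrices have size $(2d+1)\times d$, so we set $q:=d(2d+1)$ and $\kappa:=1/(32q)$. Let $N$ be the capacity of the cutting scheme for $R:=3B^2$ and $\omega:=\kappa/(96BT)$. Define

$$L:=\log\frac{4AT^3}\delta,\qquad J:=1+\lceil2d\log_2(1+8B^2T)\rceil,\qquad\gamma:=3\sqrt{JL},$$

$$\Gamma:=\sqrt A\,\big(7\gamma\sqrt{dJ}+23\sqrt{\gamma N}\big).\tag{3}$$

A trial of length $n$ uses $K:=\lceil\sqrt{n/(\gamma AN)}\rceil$ *levels* of width $\eta:=1/K$. Note that $1/(2\sqrt T)\le\eta\le1$.

**The regression.** For each action $a$, a trial keeps a matrix $\Lambda_a$, initially $I/(2B^2)$, and an estimate $\hat\theta_a$, initially $0$. The steps at which $a$ is played are grouped into *episodes*, during which $\Lambda_a=U^\top U$ and $\hat\theta_a$ stay fixed. When $a$ is played at step $t$, let

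$$z_t:=\big(1,\ U(\theta_t-\hat\theta_a)/(2\gamma)\big)\in\mathbb R^{2d+1}.$$

Let $X:=\sum_\tau z_\tau x_\tau^\top$ and $Y:=\sum_\tau z_\tau y_\tau$, summed over the $m$ steps of the current episode, including $t$.

- If $\|x_t\|_{\Lambda_a^{-1}}>1$, store the pair $(F,f):=(x_t^\top,y_t)$.
- Otherwise, if $\|XU^{-1}\|^2>m$, store the pair $(F,f):=(X,Y)/\sqrt m$.

If a pair is stored, step $t$ *closes* the episode. Then $F^\top F$ is added to $\Lambda_a$, and $\hat\theta_a$ becomes the minimizer of

$$\frac{\|\theta\|^2}{2B^2}+\sum_{(F,f)\text{ stored for }a}\|F\theta-f\|^2.\tag{4}$$

Thus $z_t$ is an instrumental variable as in [24], here built from the witness itself.

**The witnesses.** For each level $k\in\{0,\dots,K-1\}$ and each action $a$, a trial runs one cutting scheme. We identify an affine function $g$ on $\mathbb R^{2d}$ with the vector $(g(0),\nabla g)\in\mathbb R^{2d+1}$, and write $g_0$ for the constant function $1$.

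---
**Procedure** QUERY$(k,a,\psi)$

Let $Z,\sigma$ belong to scheme $(k,a)$, and write $Z\psi=(\mu,\nu)$ with $\mu\in\mathbb R$. Apply the first rule that fits. After a cut, start over.

1. If $\mu+\sigma(g_0\psi^\top)<1/2$, return **no**.
2. If $\mu<\kappa/4$, cut in direction $g_0\psi^\top$.

   *From here on, let $\theta=(\alpha,\beta):=\nu/\mu$.*
3. If $\alpha^\top\psi<(k-1)\eta$, cut in direction $g\psi^\top$, where $g(\alpha',\beta')=\alpha'^\top\psi-k\eta$.
4. If $\|\theta-\hat\theta_a\|_{\Lambda_a}>2\gamma$, cut in direction $g\psi^\top$, where
$$g(\theta')=\frac12-\frac{(\theta-\hat\theta_a)^\top\Lambda_a(\theta'-\hat\theta_a)}{2\gamma\,\|\theta-\hat\theta_a\|_{\Lambda_a}}.$$
5. Return the witness $\theta$.

---
**Procedure** TRIAL$(\rho,H,n)$

Initialize all regressions and cutting schemes. For $t=1,\dots,n$:

1. For each action $a$, query level $0$ with $\psi_t$. Then bisect to find a level $k(a)$ that returned a witness, such that $k(a)=K-1$ or level $k(a)+1$ returned **no**.
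2. Let $a_t$ maximize $k(a)$. Set $k_t:=k(a_t)$ and $u_t:=(k_t+1)\eta$, and let $\theta_t=(\alpha_t,\beta_t)$ be the witness returned by scheme $(k_t,a_t)$.
3. If $t>1$ and $\beta_{t-1}^\top\psi_t>u_t+\eta$, call step $t-1$ a *mistake*. If moreover scheme $(k_{t-1},a_{t-1})$ has not been cut since it returned $\theta_{t-1}$, cut it in direction $g\psi_{t-1}^\top$, where $g(\alpha',\beta')=u_t-\beta'^\top\psi_t$.
4. Play $a_t$, observe $r_t$ and $\psi_{t+1}$, and update the regression of $a_t$.
5. If $\sum_{\tau\le t}(\rho-r_\tau)>\Gamma H\sqrt n$, stop and **fail**.

If level $0$ ever returns **no**, or a scheme receives its $N$th cut, play an arbitrary action, stop and **fail**.

---

Every trial takes at least one step. Whether valid or not, it satisfies at all times

$$\sum_{\tau\le t}(\rho-r_\tau)\le\Gamma H\sqrt n+1.\tag{5}$$

The target is found by a bisection, which is interrupted after $T$ steps in total. In this section its parameter $\bar n$ equals $T$.

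---
**Algorithm 1** LIFT-MS$(H,\bar n)$

Set $[\underline\rho,\overline\rho]:=[0,1]$ and $\bar\Delta:=8\Gamma H/\sqrt{\bar n}$.

*Search.* While $\Delta:=\overline\rho-\underline\rho>\bar\Delta$:

- Run TRIAL$(\rho,H,n)$ with $\rho:=\overline\rho-\Delta/2$ and $n:=\lceil(8\Gamma H/\Delta)^2\rceil$.
- If it fails, set $\overline\rho:=\rho$. Otherwise set $\underline\rho:=\rho-\Delta/4$.

*Exploitation.* Repeat TRIAL$(\underline\rho,H,\bar n)$. If such a trial fails, give up and act arbitrarily.

---

**Theorem 4.** *Let $H\ge\lambda+2$ and $\varepsilon\le\kappa/(64\sqrt T)$. With probability at least $1-\delta$, the regret of LIFT-MS$(H,T)$ is at most*

$$57\,\Gamma H\sqrt T.$$

*With the scheme of Lemma 3 this is $\widetilde O(Hd^{9/4}\sqrt{AT})$, and the algorithm is deterministic and uses $\widetilde O(Ad^4(T+d^4))$ operations.*

Ordinary MDPs with $d$ states are a special case. By the lower bound $\Omega(\sqrt{DdAT})$ of [20], the dependence on $A$ and $T$ is optimal up to logarithms. For a short list of unrelated models, the bound of [6] is better. The gain lies in cases like the first three examples of Section 2.2, where the candidates cannot be enumerated.

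### 4.1 Analysis (Proof of Theorem 4)

Fix a valid trial and condition on the past up to its start. For a history $h$ with $s=\phi^\circ(h)$, put

$$V(h):=\frac{1+b(s)}H,\qquad Q(h,a):=\frac{1+r(s,a)-\rho+\sum_{s'}p(s'|s,a)b(s')}H.$$

Both functions take values in $[0,1]$. By (1) and $\rho\le\rho^*$,

$$V(h)\le\max_aQ(h,a).\tag{6}$$

Definition 1 gives vectors $\alpha_a^*,\beta^*,w_{k,a}$ of norm at most $B$ such that, for all $h$ and up to an error of $\varepsilon$,

$$\alpha_a^{*\top}\psi(h)\approx Q(h,a),\qquad\beta^{*\top}\psi(h)\approx V(h),\qquad w_{k,a}^\top\psi(h)\approx\mathbf 1\{Q(h,a)\ge k\eta\}.\tag{7}$$

Let $\theta_a^*:=(\alpha_a^*,\beta^*)$, and define

$$\xi_t:=\theta_{a_t}^{*\top}x_t-y_t,\qquad\mathrm{res}_t:=\theta_t^\top x_t-y_t.$$

The variable $y_t+V(h_{t+1})$ lies in $[0,1]$. Its conditional mean, given everything up to the choice of $a_t$ and $\theta_t$, is within $\varepsilon$ of $Q(h_t,a_t)$. Hence $\xi_t$ is a martingale difference bounded by $1$, plus an error of at most $3\varepsilon$. The vector $z_t$ is fixed before $r_t$ and $\psi_{t+1}$ are drawn, and $\|z_t\|\le\sqrt2$ by rule 4 of QUERY.

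For each $a$, apply Lemma 2 along the successive plays of $a$. These occur at stopping times, and we pad the sequence with zeros. There are at most $AT^2$ choices of an action, a first play and a length $m\le T$, and $3\sqrt2\,\varepsilon m\le\sqrt{mL}$. So with probability at least $1-2AT^2e^{-L}=1-\delta/(2T)$,

$$\Big\|\sum_tz_t\xi_t\Big\|\le3\sqrt{mL}\quad\text{over any $m$ consecutive plays of any one action.}\tag{8}$$

The next three lemmas hold deterministically on the event (8).

**Lemma 5.** *For every action $a$:*

*(a) There are at most $J$ episodes, and $\Lambda_a\preceq5T\,I$ throughout.*

*(b) $\|\theta_a^*-\hat\theta_a\|_{\Lambda_a}\le\gamma$ throughout.*

*(c) If step $t$ does not close its episode, then $|\mathrm{res}_t|\le4\gamma$.*

*(d) If none of the first $m$ steps of an episode closes it, their residuals sum to at most $5\gamma\sqrt{dm}$.*

*Proof.* (a) We have $\|x_t\|\le\sqrt2$ and $\|z_tx_t^\top\|\le2$. So an episode of length $m$ stores an $F$ with $\|F\|^2\le4m$, and $\Lambda_a\preceq(1/(2B^2)+4T)I$. Both storing rules ensure $\operatorname{tr}(F\Lambda_a^{-1}F^\top)>1$. Each update therefore multiplies $\det\Lambda_a$ by $\det(I+F\Lambda_a^{-1}F^\top)>2$. The determinant grows by at most $(1+8B^2T)^{2d}$ in total, so there are at most $J-1$ updates.

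(b) Every stored pair has $\|F\theta_a^*-f\|\le3\sqrt L$. For the first rule this follows from $|\xi_t|\le1+3\varepsilon$, and for the second from (8). So (4) is at most $1+9(J-1)L\le\gamma^2$ at $\theta_a^*$. The claim follows because (4) equals its nonnegative minimum plus $\|\theta-\hat\theta_a\|_{\Lambda_a}^2$.

(c) Here $\|x_t\|_{\Lambda_a^{-1}}\le1$, so $|\mathrm{res}_t|\le\|\theta_t-\theta_a^*\|_{\Lambda_a}+|\xi_t|\le3\gamma+\gamma$.

(d) After these $m$ steps, $G:=XU^{-1}$ satisfies $\|G\|\le\sqrt m$. Let $G_0$ be its first row and $G'$ the remaining $2d\times2d$ block. By the definition of $z_t$,

$$\sum_t\mathrm{res}_t=\sum_t(\theta_t-\hat\theta_a)^\top x_t+\sum_t(\hat\theta_a-\theta_a^*)^\top x_t+\sum_t\xi_t
=2\gamma\operatorname{tr}G'+G_0U(\hat\theta_a-\theta_a^*)+\sum_t\xi_t.$$

The first term is at most $2\gamma\sqrt{2dm}$. The second is at most $\gamma\sqrt m$ by (b). The third is the first coordinate of the sum in (8), so it is also at most $\gamma\sqrt m$. $\square$

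The following lemma is the only place where the level sets are needed. Define the rank-one matrix

$$W^*_{k,a}:=(1,\theta_a^*)\,w_{k,a}^\top.$$

**Lemma 6.** *The set $P$ of scheme $(k,a)$ always contains the ball of radius $\omega$ around $W^*_{k,a}$. Moreover, QUERY$(k,a,\psi_t)$ returns **no** only if $Q(h_t,a)<k\eta$, and $u_t\ge V(h_t)$ for all $t$.*

*Proof.* We first show that the last two claims hold as long as the first one does. If the answer is **no**, then

$$w_{k,a}^\top\psi_t=\langle g_0\psi_t^\top,W^*_{k,a}\rangle\le\mu+\sigma(g_0\psi_t^\top)<\tfrac12,$$

so $Q(h_t,a)<k\eta$ by (7). Together with $Q\le1$, this gives $Q(h_t,a)\le(k(a)+1)\eta\le u_t$ for all $a$. By (6), $V(h_t)\le u_t$.

We prove the first claim by induction over the cuts of all schemes, in the order in which they are made. It holds initially, since $\|W^*_{k,a}\|\le B\sqrt{1+2B^2}\le2B^2$.

A cut of scheme $(k,a)$ has direction $C=g\,\psi(h)^\top$ for some history $h$. Let $\chi:=\mathbf 1\{Q(h,a)\ge k\eta\}$. We claim that

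$$|g(\theta_a^*)|\le1+\varepsilon,\qquad g(\theta_a^*)\ge-\varepsilon\ \text{ if }\chi=1,\qquad\|g\|\le3B\sqrt T.\tag{9}$$

There are four kinds of cut.

- *Rule 2.* Here $g=g_0$, and (9) is clear.
- *Rule 3.* The value $g(\theta_a^*)$ is within $\varepsilon$ of $Q(h,a)-k\eta$, and $\|g\|\le\sqrt2$.
- *Rule 4.* Lemma 5(b) gives $g(\theta_a^*)\in[0,1]$. By Lemma 5(a), $\|\nabla g\|\le\sqrt{5T}/(2\gamma)\le\sqrt T/2$. Since $\|\theta_a^*\|\le\sqrt2B$, also $|g(0)|\le1+B\sqrt T$.
- *After a mistake.* The value $g(\theta_a^*)$ is within $\varepsilon$ of $u_t-V(h_t)$, which lies in $[0,1]$ by the induction hypothesis. Also $\|g\|\le\sqrt2$.

By (7) and (9), for either value of $\chi$,

$$\langle C,W^*_{k,a}\rangle=g(\theta_a^*)\cdot w_{k,a}^\top\psi(h)\ge-2\varepsilon.$$

Hence every $W$ in the ball satisfies

$$\langle C,W\rangle\ge-2\varepsilon-3B\sqrt T\,\omega\ge-\frac{\kappa}{16\sqrt T}\ge-\frac{\kappa\eta}8.$$

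It remains to check that the threshold in (2) is at most $-\kappa\eta/8$. Under rule 2 we have $\mu<\kappa/4$ and $\sigma(C)\ge1/2-\kappa/4$, so $\mu-\kappa\sigma(C)\le-\kappa/8$. In the other three cases the current center satisfies $Z\psi(h)=\mu\,(1,\theta)$ with $\mu\ge\kappa/4$ and $g(\theta)<-\eta/2$. Thus $\langle C,Z\rangle=\mu\,g(\theta)<-\kappa\eta/8$. In every case the ball survives the cut. $\square$

**Lemma 7.** *On the event (8), a valid trial does not fail.*

*Proof.* By Lemma 6, no scheme is cut $N$ times, and level $0$ never returns **no**. It remains to show that $\sum_{t\le\tau}(-y_t)\le\Gamma\sqrt n$ for every step $\tau$ that is reached. Since $|y_t|\le1$, we may assume $n\ge\Gamma^2$.

If step $t$ is a mistake, then some scheme is cut during step $t$ or step $t+1$. There are fewer than $AKN$ cuts, and hence at most $2AKN$ mistakes.

Now consider a step $t<\tau$. If it is neither a mistake nor closes an episode, then $\alpha_t^\top\psi_t\ge u_t-2\eta$ by rule 3, and $\beta_t^\top\psi_{t+1}\le u_{t+1}+\eta$. Therefore

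$$-y_t=\mathrm{res}_t-\alpha_t^\top\psi_t+\beta_t^\top\psi_{t+1}\le\mathrm{res}_t+(u_{t+1}-u_t)+3\eta.$$

At a closing step we use the trivial bound $-y_t\le(u_{t+1}-u_t)+2$. At a mistake that is not a closing step, the same bound and Lemma 5(c) give

$$-y_t\le\mathrm{res}_t+(u_{t+1}-u_t)+5\gamma.$$

There are at most $AJ$ episodes. By Lemma 5(d) and the Cauchy–Schwarz inequality, the residuals of the non-closing steps before $\tau$ sum to at most $5\gamma\sqrt{dAJn}$. The telescoping sum and step $\tau$ contribute at most $1$ each. Altogether,

$$\sum_{t\le\tau}(-y_t)\le5\gamma\sqrt{dAJn}+\frac{3n}K+10\gamma AKN+2AJ+2.$$

Since $n\ge\Gamma^2\ge\max\{\gamma AN,AJ\}$, we have $K\le2\sqrt{n/(\gamma AN)}$. The two terms containing $K$ thus sum to at most $23\sqrt{\gamma ANn}$. Moreover, $2AJ+2\le4\sqrt{AJn}\le2\gamma\sqrt{dAJn}$. By (3), the total is at most $\Gamma\sqrt n$. $\square$

We now turn to the bisection, and number steps globally again.

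**Lemma 8.** *Consider LIFT-MS$(H,\bar n)$ with $\bar n\le T$, possibly with other trials run between its own.*

*(a) Summed over all steps of its search phase, $\sum_t(\overline\rho-r_t)\le48\,\Gamma H\sqrt{\bar n}$, where $\overline\rho$ is the value current at step $t$.*

*(b) If $H\ge\lambda+2$, then with probability at least $1-\delta$ we always have $\underline\rho\le\rho^*\le\overline\rho$, and none of its exploitation trials fails.*

*Proof.* (a) A search trial has $n\le\bar n$ and $\sqrt n\le12\Gamma H/\Delta$. By (5), it contributes at most

$$n\Delta/2+\Gamma H\sqrt n+1\le8\Gamma H\sqrt n\le96\,\Gamma^2H^2/\Delta.$$

Each trial multiplies $\Delta$ by at most $3/4$. Hence the values $1/\Delta$ sum to at most $4/\bar\Delta$, which gives (a).

(b) There are at most $T$ trials. By Lemma 7, with probability at least $1-\delta/2$ no valid trial fails.

Write $s_t=\phi^\circ(h_t)$. By (1), the variable $r_t+b(s_{t+1})\in[0,\lambda+1]$ has conditional mean at most $\rho^*+b(s_t)+\varepsilon(\lambda+1)$. Apply Lemma 2 to each of the at most $T^2$ time intervals. With probability at least $1-\delta/2$, every interval, of length $n$ say, satisfies

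$$\sum_t(r_t-\rho^*)\le(\lambda+1)\big(\sqrt{2nL}+\varepsilon n+1\big)\le\Gamma H\sqrt n.\tag{10}$$

Assume both events hold. A failed search trial is invalid, so $\rho^*<\rho$. A search trial that is completed without failing collects at least $n\rho-\Gamma H\sqrt n$. By (10), it follows that $\rho^*\ge\rho-2\Gamma H/\sqrt n\ge\rho-\Delta/4$. Both updates thus keep $\rho^*$ in the interval, and all exploitation trials are valid. $\square$

*Proof of Theorem 4.* On the event of Lemma 8(b), the search phase has regret at most $48\Gamma H\sqrt T$. A single exploitation trial covers the remaining steps, with regret at most $T\bar\Delta+\Gamma H\sqrt T=9\Gamma H\sqrt T$.

Lemma 3 gives $N=\widetilde O(d^4)$. Since $J=\widetilde O(d)$ and $\gamma=\widetilde O(\sqrt d)$, we get $\Gamma=\widetilde O(d^{9/4}\sqrt A)$.

As for the running time, there are $O(\log T)$ trials, each with at most $AKN\le\sqrt{ANT}+AN$ cuts. There are $O(A\log T)$ queries per step. One pass through the rules of QUERY, one cut, the initialization of one scheme and one regression update each take $O(d^4)$ operations. $\square$

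## 5 Unknown Diameter

A guess for $H$ that is too small can make an attainable target look unattainable, and nothing need reveal the error. So we cannot simply double the guess as in [6]. Instead we keep all guesses alive and penalize the large ones, in the spirit of [5, 21].

For every $i\ge1$ with $H_i:=2^i\le\sqrt T$, start a copy of LIFT-MS$(H_i,\bar n_i)$ with $\bar n_i:=\lceil T/H_i^2\rceil$. Whenever a new trial is to begin, take the copy with the largest value of $\overline\rho_i-2\bar\Delta_i$ among those that have not given up, and run its next trial.

**Theorem 9.** *Let $\varepsilon\le\kappa/(64\sqrt T)$. This algorithm runs in polynomial time, and with probability at least $1-\delta$ its regret is at most*

$$\big(64(\lambda+2)^2+36\log_2T\big)\,\Gamma\sqrt T.$$

*Proof.* Let $j$ be minimal with $2^j\ge\lambda+2$. If $2^j>\sqrt T$, the bound exceeds $T$. Otherwise copy $j$ exists. On the event of Lemma 8(b), it never gives up and has $\overline\rho_j\ge\rho^*$. So whenever copy $i$ is running,

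$$\rho^*-r_t\le2\bar\Delta_j+(\overline\rho_i-2\bar\Delta_i-r_t).$$

The first term sums to at most $16\Gamma H_j^2\sqrt T\le64\Gamma(\lambda+2)^2\sqrt T$.

For the second term, fix $i$. The search phase contributes at most $48\Gamma H_i\sqrt{\bar n_i}$ by Lemma 8(a). During exploitation, $\overline\rho_i-2\bar\Delta_i\le\underline\rho_i-\bar\Delta_i$. An exploitation trial completed without failing thus contributes at most $\Gamma H_i\sqrt{\bar n_i}-\bar n_i\bar\Delta_i\le0$. At most one exploitation trial of the copy fails or is cut short at time $T$. By (5), it contributes at most $2\Gamma H_i\sqrt{\bar n_i}$.

Finally, $H_i\sqrt{\bar n_i}\le\sqrt{2T}$, and there are at most $\frac12\log_2T$ copies. The running time is polynomial because there are at most $T$ trials. $\square$

## 6 Improving the Bounds

### 6.1 Improving on the Dimension

The exponent $9/4$ comes from the capacity of the ellipsoid method. Cutting near the centroid, as in [25], reduces it.

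**Theorem 10.** *There is a randomized cutting scheme with which Theorems 4 and 9 hold for $\Gamma=\widetilde O(d^{3/2}\sqrt A)$, in time polynomial in $d$, $A$, $T$, $\log B$ and $1/\delta$. In particular, for known $H\ge\lambda+2$ the regret is*

$$\widetilde O\big(Hd^{3/2}\sqrt{AT}\big).$$

*Proof.* We use two known facts.

First, suppose the uniform distribution on a convex body in $\mathbb R^q$ has mean $0$ and identity covariance. Then the body lies in the ball of radius $q+1$ [26]. Every one-dimensional marginal has density at most $1$ and puts mass at least $1/e$ on each side of $0$ [27].

Second, suppose a convex body has a membership oracle and known inscribed and enclosing balls. Then one can sample from it within total variation distance $\delta'$ of uniform, in time polynomial in $q$, $1/\delta'$ and the logarithm of the ratio of the radii [27].

Start from $P=[-R,R]^q$, and let a cut replace $P$ by exactly the set (2). After each cut, the ellipsoid method [23] either finds a ball of radius $\omega/2$ in $P$ or certifies that $P$ contains no ball of radius $\omega$. In the latter case the trial fails as it does after an $N$th cut. By Lemma 6 this does not happen to valid trials on the event (8). In the former case, let $Z$ be the average of $O(q^2\log(1/\delta'))$ samples from $P$. Let $\sigma(C)$ be an upper bound on $\max_{W\in P}\langle C,W-Z\rangle$ that is tight within a factor $4/3$, again computed by the ellipsoid method.

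Choose affine coordinates in which $P$ has mean $0$ and identity covariance, and scale $C$ to unit length. By Lemma 2, $\|Z\|\le1/16$ except with probability $O(q^2\delta'\log(1/\delta'))$. In that case

$$\kappa\sigma(C)\le\tfrac43\big(q+\tfrac{17}{16}\big)\big/(32q)\le\tfrac1{16}.$$

So the cut removes all points with $\langle C,W\rangle<-1/8$. These make up a fraction at least $1/e-1/8>1/5$ of the volume. A ball of radius $\omega$ contains a cube of side $2\omega/\sqrt q$. Hence the capacity is

$$N=\lfloor5q\log(\sqrt q\,R/\omega)\rfloor+1=\widetilde O(d^2),$$

and (3) gives $\Gamma=\widetilde O(\sqrt A\,(d^{3/2}+d^{5/4}))$.

Only polynomially many centers are computed. An inverse polynomial $\delta'$ therefore makes all of them accurate with probability $1-\delta/2$. Run the algorithm with $\delta/2$ in place of $\delta$. $\square$

The dependence on dimension, span and horizon now matches the bound of [11] for linear MDPs, although nothing is assumed about how the features evolve outside the hidden state.

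### 6.2 Approximate Models

So far $\varepsilon$ had to be of order $1/(d^2\sqrt T)$. Restarting extends the result to any known $\varepsilon$.

**Theorem 11.** *Let $\varepsilon>0$ and $H\ge\lambda+2$ be known. There is a polynomial-time algorithm whose regret is, with probability at least $1-\delta$,*

$$\widetilde O\big(Hd^{3/2}\sqrt A\,(\sqrt T+d^2\varepsilon T)\big).$$

*Proof.* Let $T_0:=\lfloor(\kappa/(64\varepsilon))^2\rfloor$. If $T_0=0$ the bound is trivial, and if $T\le T_0$ it follows from Theorem 10. Otherwise, restart the algorithm of Theorem 10 every $T_0$ steps, with horizon $T_0$ and confidence $\delta/T$. Our analysis holds from any initial history, so the regret is at most

$$\lceil T/T_0\rceil\cdot57\,\Gamma H\sqrt{T_0}=O(\Gamma H\varepsilon T/\kappa).\qquad\square$$

Some power of $d$ in front of $\varepsilon T$ is necessary. The following adapts a construction of Du et al. [28].

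**Proposition 12.** *Let $m\ge1$ and $\varepsilon\in(0,1)$. There are a feature map with $d=O(m^2/\varepsilon^2)$ and a family of environments with two actions, each having a $0$-Markov, $(2\sqrt{m+1},\varepsilon)$-decodable model with $D\le2m$, such that the following holds. For every $T\le2^{m-1}$, every learner has expected regret at least $T/2$ in one of the environments.*

*Proof.* Observations are binary strings of length at most $m$, starting with the empty string. Below length $m$, the action is appended to the string. Each environment has a secret $o^\star\in\{0,1\}^m$. Playing $1$ at $o^\star$ leaves the string unchanged and gives reward $1$. Every other move at length $m$ leads back to the empty string, and all other rewards are $0$. The model that records the length of the string and whether it is a prefix of $o^\star$ is Markov, with $D\le2m$ and $\rho^*=1$.

Normalized random sign vectors give unit vectors $v_o$ in dimension $O(m/\varepsilon^2)$, one per string, with $|v_o^\top v_{o'}|\le\varepsilon$ for $o\ne o'$. Let $\psi$ have one block for each length, with $(1,v_o)/\sqrt2$ in block $|o|$ and zeros elsewhere. Suppose that at length $i$ a function $f$ of the state equals $f_i$ on the prefix $o_i^\star$ and $f_i'$ elsewhere. Then $f$ is decoded up to $\varepsilon$ by the vector with blocks $\sqrt2\,\big(f_i',(f_i-f_i')v_{o_i^\star}\big)$, whose norm is at most $2\sqrt{m+1}$.

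Until the secret is reached, the history does not depend on it. At most $T$ strings of length $m$ are tried. For a uniformly random secret, the learner therefore earns nothing with probability at least $1/2$. $\square$

Taking $\varepsilon=m^{-j}$ for a large constant $j$ rules out every bound of the form $\mathrm{poly}(d,D)\sqrt T+\mathrm{poly}(D)\,d^{c}\varepsilon T$ with $c<1/2$. For $\varepsilon=1/4$, each state is separated from the others by a hyperplane with inverse polynomial margin. Linear *separability* of the states thus does not suffice for polynomial regret, even with unlimited computation.

## 7 Discussion

The analysis uses the Markov model only through the optimality equation and (7). It applies whenever the optimal action values, the optimal state values and the indicators of the upper level sets of the action values are linear in the features. The first two conditions alone lead to an NP-hard problem [9], and our result shows that adding the third makes it tractable. It also strengthens the observation of [6] that the Markov model need not be identified, since no candidate model has to be written down at all.

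Several questions remain open. The right dependence on the dimension lies between $\sqrt d$ and $d^{3/2}$. Without prior knowledge our bound is quadratic in the span, whereas that of [6] is linear in the diameter, and we do not know whether a linear dependence is possible in polynomial time. For approximate models, there is a gap between the factor $d^{7/2}$ of Theorem 11 and the exponent $1/2$ forced by Proposition 12. Finally, LIFT-MS is polynomial but hardly practical, and it would be useful to replace its cutting schemes by first-order updates.
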